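# A Short Proof of the Multi-class Transductive Bound for the Majority Vote Classifier

Claude

*Autonomous unpublished manuscript*

## Introduction

A self-learning algorithm enlarges a small training set by pseudo-labelling the observations on which the current classifier is confident. To choose the confidence threshold, one needs to control the number of mistakes made above it. For the majority vote classifier, such a guarantee was obtained in the binary case by Amini, Laviolette and Usunier [1]. Its multi-class extension is the main result of Feofanov's thesis [5, Theorem 2.2.3].

The proofs of this theorem that we know of solve a linear program and then convert its solution into an infimum over a parameter $\gamma$. In this paper we show that neither step is needed. For each $\gamma$, the bound is the average of one inequality about a single observation, and this inequality amounts to $\gamma\le\max(m,\gamma)$. The proof uses only the definitions and adds no assumption.

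Chapter 1 discusses earlier proofs and the origin of our argument. Chapter 2 proves the theorem, and the whole proof consists of Lemma 2.2.1 and the lines following Theorem 2.2.2. Chapter 3 applies the same argument to the probabilistic and binary versions of the bound.

## Chapter 1. Transductive Bounds for the Majority Vote and Their Proofs

### 1.1 The Linear Programming Approach

In binary classification, the majority vote risk is at most twice the Gibbs risk [9]. This relation is refined in [1] by means of the margins of the unlabelled observations. In [5, 6] the refinement is carried over to each entry of the multi-class confusion matrix, the error measure used in [10]. In [7, 8] the labels are allowed to be probabilistic.

The proof in [5], which follows the method of [1], has four steps:

1. The distinct votes are sorted, and both risks are written as sums over them (Lemma 2.2.1 in [5]).
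2. The worst placement of the mistakes is posed as a linear program, which is solved by a lexicographic ordering and an exchange argument (Lemma 2.2.2 in [5], recalled from [1]).
3. The optimal value is expressed through a pivot vote.
4. This value is compared with the expression under the infimum, separately above and below the pivot.

The later proof in [7, Section 4.1] follows the same four steps, with the linear program solved in an appendix. Our comparison rests on these two texts, and we have not examined the proof in the journal version [8].

### 1.2 The Lagrangian Approach

The linear program above is a continuous knapsack problem, whose greedy solution goes back to Dantzig [3]. It is classical that any non-negative Lagrange multiplier bounds the value of such a program without solving it [4]. The pointwise form of this reasoning is familiar from Markov's inequality and the Neyman–Pearson lemma [11]. In transductive learning, the closest use of it that we know is by Balsubramani and Freund [2]. They apply Lagrange duality to the aggregation of binary classifiers and obtain a hinge-type guarantee for a different, randomised predictor.

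We claim no novelty for this principle or for the bounds. Our contribution is to read $1/\gamma$ as a multiplier, so that the bound can be checked directly for each $\gamma$. The proofs below do not rely on any of the cited results.

## Chapter 2. The Multi-class Transductive Bound: A Pointwise Proof

### 2.1 Problem Statement

We keep the notation of [5]. Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. Let $\mathrm X_{\mathcal U}$ consist of $u$ observations, each $\mathbf x'\in\mathrm X_{\mathcal U}$ having an unknown label $y'$. Given a distribution $Q$ over classifiers $h:\mathcal X\to\mathcal Y$, the vote for a class $c$ and the majority vote classifier are

$$m_Q(\mathbf x,c):=\mathbb E_{h\sim Q}\mathbb 1_{h(\mathbf x)=c},\qquad B_Q(\mathbf x):=\operatorname*{argmax}_{c\in\mathcal Y}m_Q(\mathbf x,c),$$

where ties are broken by any fixed rule.

Fix two classes $i\ne j$, and let $u_i\ge1$ be the number of observations with label $i$. We write the average over this class as

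$$\mu_i\{f\}:=\frac1{u_i}\sum_{\mathbf x'\in\mathrm X_{\mathcal U}}\mathbb 1_{y'=i}\,f(\mathbf x').$$

Inside averages we abbreviate $m:=m_Q(\mathbf x',j)$ and $e:=\mathbb 1_{B_Q(\mathbf x')=j}$.

**Definition 2.1.1.** *For $\boldsymbol\theta\in[0,1]^K$, the* conditional Gibbs risk, *the* conditional Bayes risk *and the* joint Bayes conditional risk *are, respectively,*

$$\begin{aligned}
R_{\mathcal U}(G_Q,i,j)&:=\mathbb E_{h\sim Q}\,\mu_i\{\mathbb 1_{h(\mathbf x')=j}\}=\mu_i\{m\},\\
R_{\mathcal U}(B_Q,i,j)&:=\mu_i\{e\},\\
R_{\mathcal U\wedge\boldsymbol\theta}(B_Q,i,j)&:=\mu_i\{e\,\mathbb 1_{m\ge\theta_j}\}.
\end{aligned}$$

The second equality in the first line holds by linearity of expectation.

**Definition 2.1.2.** *We set $\lfloor x\rfloor_+:=\max(x,0)$ and*

$$\varepsilon_{i,j}:=\mu_i\{(1-e)m\},\qquad I^{(\le,<)}_{i,j}(t,s):=\mu_i\{\mathbb 1_{t\le m<s}\},\qquad M^<_{i,j}(t):=\mu_i\{m\,\mathbb 1_{m<t}\}.$$

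### 2.2 Transductive Bounds for the Majority Vote Classifier

The idea is as follows. The Gibbs risk limits the total vote carried by the mistakes. If every vote in $[\theta_j,\gamma)$ is topped up to $\gamma$, then each mistake counted by the joint risk carries at least $\gamma$, which limits the number of these mistakes. The lemma states this for one observation, and the theorem is its average.

**Lemma 2.2.1.** *For $e\in\{0,1\}$, $m\ge0$, $\theta\ge0$ and $\gamma>0$,*

$$\gamma\,e\,\mathbb 1_{m\ge\theta}\;\le\;e\,m+(\gamma-m)\,\mathbb 1_{\theta\le m<\gamma}.\tag{2.1}$$

*Proof.* The right-hand side is non-negative, and the left-hand side vanishes unless $e=1$ and $m\ge\theta$. In that case, (2.1) reads $\gamma\le\max(m,\gamma)$. □

**Theorem 2.2.2** (Theorem 2.2.3 in [5]). *Let $Q$ be arbitrary and $\delta\in(0,1]$. Suppose that, with probability at least $1-\delta$,*

$$R_{\mathcal U}(G_Q,i,j)\le R^\delta_u(G_Q,i,j),\tag{2.2}$$

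*and put $K^\delta_{i,j}:=R^\delta_u(G_Q,i,j)-\varepsilon_{i,j}$. Then, with probability at least $1-\delta$, simultaneously for all $\boldsymbol\theta\in[0,1]^K$,*

$$R_{\mathcal U}(B_Q,i,j)\le\inf_{\gamma\in[0,1]}\Big\{I^{(\le,<)}_{i,j}(0,\gamma)+\frac1\gamma\big\lfloor K^\delta_{i,j}-M^<_{i,j}(\gamma)\big\rfloor_+\Big\},\tag{2.3}$$

$$R_{\mathcal U\wedge\boldsymbol\theta}(B_Q,i,j)\le\inf_{\gamma\in[\theta_j,1]}\Big\{I^{(\le,<)}_{i,j}(\theta_j,\gamma)+\frac1\gamma\big\lfloor K^\delta_{i,j}-M^<_{i,j}(\gamma)+M^<_{i,j}(\theta_j)\big\rfloor_+\Big\}.\tag{2.4}$$

*Proof.* On the event (2.2), we have $\mu_i\{em\}=R_{\mathcal U}(G_Q,i,j)-\varepsilon_{i,j}\le K^\delta_{i,j}$. For any positive $\gamma\ge\theta_j$, applying $\mu_i$ to (2.1) with $\theta=\theta_j$ therefore gives

$$\gamma\,R_{\mathcal U\wedge\boldsymbol\theta}(B_Q,i,j)\le K^\delta_{i,j}+\gamma\,I^{(\le,<)}_{i,j}(\theta_j,\gamma)-\big(M^<_{i,j}(\gamma)-M^<_{i,j}(\theta_j)\big).$$

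Divide by $\gamma$, use $x\le\lfloor x\rfloor_+$ and take the infimum to obtain (2.4). Since $M^<_{i,j}(0)=0$, the case $\theta_j=0$ is (2.3). □

**Remark 2.2.3.** The ranges of $\gamma$ are written as in [5], although the quotient is undefined at $\gamma=0$. This endpoint is harmless. If $K^\delta_{i,j}>0$, the quotient is read as $+\infty$. Otherwise (2.2) forces $\mu_i\{em\}=0$. A winning class has a vote of at least $1/K$, so $\mu_i\{e\}=0$, and the bounds hold for any non-negative reading of $0/0$.

**Remark 2.2.4.** The passage from (2.2) to (2.3) and (2.4) is deterministic. If (2.2) holds uniformly over all $Q$, or over all pairs of classes, then so does the conclusion.

This completes the proof of the main theorem. We next record its consequences from [5]. Let $U^\delta_{i,j}(\boldsymbol\theta)$ be the right-hand side of (2.4). Assuming that every $u_i\ge1$, let $\mathbf U^\delta_{\boldsymbol\theta}$ and $\mathbf C^{\mathcal U\wedge\boldsymbol\theta}_{B_Q}$ be the matrices with zero diagonal and off-diagonal entries $U^\delta_{i,j}(\boldsymbol\theta)$ and $R_{\mathcal U\wedge\boldsymbol\theta}(B_Q,i,j)$. Let $\mathtt E_{\mathcal U\wedge\boldsymbol\theta}(B_Q)$ be the proportion of $\mathrm X_{\mathcal U}$ that is misclassified with a vote reaching the threshold of the predicted class.

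**Corollary 2.2.5** (Corollaries 2.2.4 and 2.2.5 in [5]). *Let $\|\cdot\|$ be the spectral norm and $\mathbf p=(u_i/u)_{i=1}^K$. On the event that (2.2) holds for all $i\ne j$, we have for every $\boldsymbol\theta\in[0,1]^K$*

$$\big\|\mathbf C^{\mathcal U\wedge\boldsymbol\theta}_{B_Q}\big\|\le\big\|\mathbf U^\delta_{\boldsymbol\theta}\big\|,\qquad \mathtt E_{\mathcal U\wedge\boldsymbol\theta}(B_Q)\le\big\|(\mathbf U^\delta_{\boldsymbol\theta})^\intercal\mathbf p\big\|_1.$$

*Proof.* Call the two matrices $\mathbf C$ and $\mathbf U$. By the theorem, $0\le\mathbf C\le\mathbf U$ entrywise. Hence $|\mathbf C\mathbf v|\le\mathbf U|\mathbf v|$ coordinatewise for every vector $\mathbf v$, which gives the first bound. Grouping the mistakes by true and predicted class gives $\mathtt E_{\mathcal U\wedge\boldsymbol\theta}(B_Q)=\sum_{i,j}p_i\mathbf C_{ij}\le\sum_{i,j}p_i\mathbf U_{ij}$, which is the second. □

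The earlier proofs also interpret the bound as the value of a linear program. The theorem does not need this fact, but it too follows from (2.1), by testing the greedy solution of [3].

**Proposition 2.2.6.** *If $0<K^\delta_{i,j}\le\mu_i\{m\,\mathbb 1_{m\ge\theta_j}\}$, then*

$$U^\delta_{i,j}(\boldsymbol\theta)=\max\Big\{\mu_i\{f\,\mathbb 1_{m\ge\theta_j}\}\;\Big|\;f:\mathrm X_{\mathcal U}\to[0,1],\ \mu_i\{fm\}\le K^\delta_{i,j}\Big\}.$$

*Proof.* Inequality (2.1) is affine in $e$, so it holds for all $e\in[0,1]$. Averaging it with $f$ in place of $e$ shows that every feasible $f$ has value at most $U^\delta_{i,j}(\boldsymbol\theta)$.

Conversely, let $\gamma\ge\theta_j$ be the smallest observed vote with $\mu_i\{m\,\mathbb 1_{\theta_j\le m\le\gamma}\}\ge K^\delta_{i,j}$. By assumption it exists and is positive. By minimality, there is $t\in(0,1]$ such that

$$K^\delta_{i,j}-M^<_{i,j}(\gamma)+M^<_{i,j}(\theta_j)=t\,\gamma\,\mu_i\{\mathbb 1_{m=\gamma}\}.$$

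The function $f=\mathbb 1_{\theta_j\le m<\gamma}+t\,\mathbb 1_{m=\gamma}$ satisfies $\mu_i\{fm\}=K^\delta_{i,j}$. Its value is the expression in braces in (2.4) at this $\gamma$, which is at least $U^\delta_{i,j}(\boldsymbol\theta)$. □

## Chapter 3. The Pointwise Inequality and Its Applications

### 3.1 Probabilistic Labels

In [7], the indicator $\mathbb 1_{y'=i}$ is replaced by $P(Y=i\mid X=\mathbf x')$, both in $u_i$ and in $\mu_i$. We make this replacement in Definitions 2.1.1 and 2.1.2, assuming $u_i>0$.

**Corollary 3.1.1** (Section 4.1 in [7]). *With probabilistic labels, (2.3) and (2.4) hold deterministically with $K_{i,j}:=\mu_i\{em\}$ in place of $K^\delta_{i,j}$.*

*Proof.* The proof of Theorem 2.2.2 uses only that $\mu_i$ is linear and monotone, which remains true for the new weights. □

### 3.2 The Binary Case

Now let $\mathcal Y=\{-1,+1\}$, and let $\mu$ be the uniform average over $\mathrm X_{\mathcal U}$. Put $m:=|\mathbb E_{h\sim Q}h(\mathbf x')|$ and $e:=\mathbb 1_{B_Q(\mathbf x')\ne y'}$. The Gibbs risk is $R_{\mathcal U}(G_Q):=\mu\{\mathbb E_{h\sim Q}\mathbb 1_{h(\mathbf x')\ne y'}\}$.

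**Corollary 3.2.1** (Theorem 1 in [1], as stated in [5, Theorem 1.4.2]). *Put $K^\delta_u:=R^\delta_u(G_Q)+\frac12(\mu\{m\}-1)$. On the event $R_{\mathcal U}(G_Q)\le R^\delta_u(G_Q)$, we have for all $\theta\ge0$*

$$\mu\{e\}\le\inf_{\gamma\in(0,1]}\Big\{\mu\{\mathbb 1_{m<\gamma}\}+\frac1\gamma\big\lfloor K^\delta_u-\mu\{m\,\mathbb 1_{m<\gamma}\}\big\rfloor_+\Big\},$$

$$\mu\{e\,\mathbb 1_{m>\theta}\}\le\inf_{\gamma\in(\theta,1]}\Big\{\mu\{\mathbb 1_{\theta<m<\gamma}\}+\frac1\gamma\big\lfloor K^\delta_u-\mu\{m\,\mathbb 1_{\theta<m<\gamma}\}\big\rfloor_+\Big\}.$$

*Proof.* The Gibbs classifier errs on $\mathbf x'$ with probability $(1+m)/2$ if $e=1$, and $(1-m)/2$ if $e=0$. In both cases this equals $em+(1-m)/2$, so $\mu\{em\}\le K^\delta_u$. Averaging (2.1) with $\theta=0$ and dividing by $\gamma$ gives the first bound. The second follows in the same way from

$$\gamma\,e\,\mathbb 1_{m>\theta}\le em+(\gamma-m)\,\mathbb 1_{\theta<m<\gamma},$$

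which has the same proof as (2.1). □

## Conclusion

We have proved the multi-class transductive bound of [5], with the same hypothesis and the same conclusion, by averaging one elementary inequality. The proof does not sort the votes, solve a linear program or locate the optimal $\gamma$. The same inequality yields the probabilistic bound of [7] and the binary bound of [1].
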